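# Graph splitting methods: Strong convergence when the graph changes between iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragón-Artacho, Bauschke, Campoy and López-Pastor proved that graph splitting methods converge strongly on closed linear subspaces. Their formula for the limit is shared by many graphs and by all orderings of the subspaces. We ask whether methods with a common limit can be interchanged during the run, and we show that strong convergence survives every such switching if and only if the methods use the same factor of the Laplacian, up to sign. Otherwise it can fail with only two methods, neither of which is ever applied three times in a row. Thus the Malitsky–Tam and sequential methods can be mixed freely, whereas no graph method for three or more subspaces tolerates arbitrary reordering. The example also shows that Sakai's theorem on quasi-periodic products of projections does not extend to linear firmly nonexpansive operators.

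## 1 Introduction

Let $U_1,\dots,U_n$ be closed linear subspaces of a real Hilbert space $\mathcal H$. We consider the problem
$$\text{find } x\in U:=U_1\cap\dots\cap U_n, \tag{P}$$
and algorithms that evaluate each projector $P_{U_i}$ once per iteration. For $n=2$, the classical splitting algorithm is Douglas–Rachford [16]. Ryu [20] and Malitsky and Tam [17] found extensions to more operators, and Bredies, Chenchene and Naldi [7] placed all of these in one family. A member of the family is specified by a directed graph $G$, a connected spanning subgraph $G'$ and a factorization $\operatorname{Lap}(G')=ZZ^*$. It updates a governing variable $\boldsymbol v\in\mathcal H^{n-1}$ and produces shadow variables $x_i\in U_i$.

Aragón-Artacho, Bauschke, Campoy and López-Pastor [2] computed the fixed points of these methods. For (P), they showed that the shadows converge strongly to
$$\frac{1}{\|\boldsymbol\alpha\|^2}P_U(\boldsymbol\alpha^*\boldsymbol v^0),$$
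where $\boldsymbol\alpha\in\mathbb R^{n-1}$ is determined by $Z$ and the degrees of $G$. Very little of the method is visible in this formula. It is unchanged when the subspaces are permuted. It is the same for the sequential, parallel up and parallel down methods and, up to a factor $2$, for Malitsky–Tam. This suggests a question: *if several methods lead to the same point, may one pass from one to another while iterating?* This is what happens when the projections are reshuffled between sweeps, or when the communication pattern varies in time.

Earlier work leaves this open for the norm topology. The strong convergence in [2] rests on a theorem of Baillon, Bruck and Reich [5] about a single linear operator. That theorem has been extended to variable relaxation parameters [6], and the results of [2] to inconsistent affine problems [10], but the underlying operator stays fixed. Variable stepsizes [4], and variable orderings in projective splitting [12], come with weak convergence. For nonlinear problems, even Douglas–Rachford may converge only weakly [8, 9].

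The closest results concern products of orthogonal projections. These converge weakly in any order, by a theorem of Amemiya and Ando [1] that also covers our operators. They need not converge strongly, as shown by Paszkiewicz [19] for five projections and by Kopecká and Müller [15] for three. However, such examples must neglect some projection for longer and longer stretches, since Sakai [21] proved strong convergence whenever each projection recurs with bounded gaps.

Graph splitting methods behave differently in both directions. If the methods share $Z$ up to sign, we prove strong convergence for *every* switching rule. If two of them do not, we construct subspaces on which strong convergence fails, although neither method is used three times in a row. Moreover, the number of uses of each method among the first $k$ iterations differs from a linear function by only $O((\log k)^s)$, for any prescribed $s>1$. When this difference is bounded, strong convergence always holds.

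Section 2 collects the tools. Section 3 contains the convergence results. Section 4 gives the counterexample, the resulting characterization (Theorem 4.4) and its application to known algorithms. Section 5 concludes.

## 2 Preliminaries

We fix a relaxation parameter $\theta\in{]0,2[}$. Matrices act on powers of $\mathcal H$ through the Kronecker product with the identity, which we omit from the notation. Thus $\boldsymbol\alpha x=(\alpha_1x,\dots,\alpha_{n-1}x)$ and $\boldsymbol\alpha^*\boldsymbol v=\sum_j\alpha_jv_j$. We write $\boldsymbol 1\in\mathbb R^n$ for the vector of ones, $\Delta:=\boldsymbol 1\mathcal H$ and $\mathcal U:=U_1\times\dots\times U_n$. A dagger denotes the Moore–Penrose inverse.

### 2.1 Operator theory

A linear operator $R$ on a Hilbert space is *firmly nonexpansive* if $\|Rv\|^2\le\langle Rv,v\rangle$ for all $v$. In that case
$$\|v-\theta Rv\|^2\le\|v\|^2-\theta(2-\theta)\|Rv\|^2. \tag{1}$$
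Also $\operatorname{ran}R\perp\ker R$, because a linear contraction has the same fixed points as its adjoint. A convex combination of such operators with positive weights is firmly nonexpansive, and its kernel is the intersection of their kernels.

**Fact 2.1.** Let $R,R_1,\dots,R_m$ be linear and firmly nonexpansive.

1. ([5]; see also [6].) For every $v$, $(\operatorname{Id}-\theta R)^kv\to P_{\ker R}v$ strongly.
2. ([1].) If $v^{k+1}=v^k-\theta R_{\sigma_k}v^k$ and $(\sigma_k)$ takes each value in $\{1,\dots,m\}$ infinitely often, then $(v^k)$ converges weakly to the projection of $v^0$ onto $\bigcap_r\ker R_r$.

The next lemma shows that errors made inside the argument of $R$ accumulate only quadratically.

**Lemma 2.2.** Let $R$ and $R_k$, $k\ge0$, be linear and firmly nonexpansive. Then
$$\|e-\theta R(e-f)\|^2\le\|e\|^2+\tfrac{\theta}{2-\theta}\|f\|^2\quad\text{for all }e,f. \tag{2}$$
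Consequently, if $v^{k+1}=v^k-\theta R_kv^k$ and $z^{k+1}=z^k-\theta R_k(z^k-f^k)+g^k$, then
$$\sup_k\|z^k-v^k\|\le\|z^0-v^0\|+\sum_k\|g^k\|+\Big(\tfrac{\theta}{2-\theta}\sum_k\|f^k\|^2\Big)^{1/2}.$$

*Proof.* Put $y:=R(e-f)$. Since $\langle e-f,y\rangle\ge\|y\|^2$, the left side of (2) is at most
$$\|e\|^2+2\theta\|f\|\|y\|-\theta(2-\theta)\|y\|^2.$$
Maximizing over $\|y\|$ gives (2).

By linearity, $z^k-v^k$ is the sum of two sequences. The first starts at $0$ and is driven by $(f^k)$, so (2) applies to it. The second starts at $z^0-v^0$ and is driven by $(g^k)$, so it is bounded using (1) and the triangle inequality. ∎

### 2.2 Graph splitting methods

**Definition 2.3.** A *graph method* of order $n\ge2$ is a triple $(G,G',Z)$. Here $G$ is a connected directed graph on $\{1,\dots,n\}$ without directed cycles, $G'$ is a connected spanning subgraph, and $Z\in\mathbb R^{n\times(n-1)}$ satisfies $ZZ^*=\operatorname{Lap}(G')$. Connectedness and Laplacians refer to the underlying undirected graphs.

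In [2, 7] the edges point from smaller to larger nodes. Our definition is the same after renumbering, and it keeps $U_i$ at node $i$ when the order of evaluation changes. Note that $\ker Z^*=\mathbb R\boldsymbol 1$. Also, two proportional factors $Z$ agree up to sign, since the nonzero off-diagonal entries of a Laplacian equal $-1$.

Let $\mathcal E$ be the edge set of $G$ and $d_i$ its degrees. One iteration maps $\boldsymbol v$ to $\boldsymbol v-\theta Z^*\boldsymbol x$, where
$$x_i=P_{U_i}\Big(\frac1{d_i}(Z\boldsymbol v)_i+\frac2{d_i}\sum_{(h,i)\in\mathcal E}x_h\Big),\qquad i=1,\dots,n. \tag{3}$$
We write $X\boldsymbol v:=\boldsymbol x$ and $R:=Z^*X$, so that $\operatorname{Id}-R$ is the operator $\widetilde{\mathcal T}$ of [2].

The *degree balance* is $\boldsymbol\delta:=(d_i^{\rm out}-d_i^{\rm in})_i$. Define $Q\in\mathbb R^{n\times n}$ by $Q_{ii}=d_i$ and $Q_{ih}=-2$ for $(h,i)\in\mathcal E$, with all other entries zero. Then
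$$Q\boldsymbol 1=\boldsymbol\delta,\qquad Q^*\boldsymbol 1=-\boldsymbol\delta,\qquad Q+Q^*=2\operatorname{Lap}(G)\succeq2ZZ^*. \tag{4}$$
A hat denotes compression to $\mathcal U$, as in $\widehat Q:=P_{\mathcal U}Q|_{\mathcal U}$.

**Lemma 2.4.** The operator $\widehat Q$ is invertible, $X=\widehat Q^{-1}P_{\mathcal U}Z$, and $R$ is firmly nonexpansive. Moreover,
$$\|X\boldsymbol v-\boldsymbol x\|\le\|\widehat Q^{-1}\|\operatorname{dist}(Z\boldsymbol v-Q\boldsymbol x,\,\mathcal U^\perp)\quad\text{for all }\boldsymbol x\in\mathcal U. \tag{5}$$

*Proof.* In a topological order of $G$, $\widehat Q$ is block triangular with diagonal blocks $d_i\operatorname{Id}$, so it is invertible. Equation (3) reads $\widehat Q\boldsymbol x=P_{\mathcal U}Z\boldsymbol v$, which gives the formula for $X$ and (5). For $\boldsymbol x=X\boldsymbol v$, (4) yields $\langle R\boldsymbol v,\boldsymbol v\rangle=\langle\boldsymbol x,Q\boldsymbol x\rangle\ge\|Z^*\boldsymbol x\|^2=\|R\boldsymbol v\|^2$. ∎

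**Fact 2.5** ([2, Sections 3.2 and 4.1])**.** Let $\boldsymbol\alpha:=Z^\dagger\boldsymbol\delta$ and $E:=Z^\dagger(\mathcal U^\perp\cap\Delta^\perp)$. Then $\boldsymbol\alpha\neq0$, $Z\boldsymbol\alpha=\boldsymbol\delta$, and the fixed points of the method form the orthogonal sum
$$\ker R=\boldsymbol\alpha U\oplus E.$$
Further, $X(\boldsymbol\alpha u+\boldsymbol e)=\boldsymbol 1u$ for $u\in U$ and $\boldsymbol e\in E$.

## 3 On switching between graph methods

### 3.1 Description of the algorithm and its limit

Consider $m$ graph methods of order $n$, whose data carry a subscript $r\in\{1,\dots,m\}$. A *schedule* is a sequence $(\sigma_k)_{k\ge0}$ in $\{1,\dots,m\}$, and we put $N_r(k):=|\{l<k:\sigma_l=r\}|$. The switched algorithm is
$$\boldsymbol x^{k+1}=X_{\sigma_k}\boldsymbol v^k,\qquad\boldsymbol v^{k+1}=\boldsymbol v^k-\theta R_{\sigma_k}\boldsymbol v^k. \tag{6}$$
From now on we assume that the methods have the same limit formula up to scaling.

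**Assumption 3.1.** There are a unit vector $\boldsymbol a\in\mathbb R^{n-1}$ and real numbers $\kappa_r\ne0$ with $\boldsymbol\alpha_r=\kappa_r\boldsymbol a$ for all $r$.

Without this assumption the limit formula is lost even when every $U_i$ equals $\mathcal H$. In that case $\ker R_r=\boldsymbol\alpha_r\mathcal H$, so the only common fixed point would be $0$.

**Proposition 3.2 (Weak limit).** Suppose that each method is used infinitely often, and let $\bar u:=P_U(\boldsymbol a^*\boldsymbol v^0)$. Then
$$\boldsymbol v^k\rightharpoonup\bar{\boldsymbol v}:=\boldsymbol a\bar u+P_{E_1\cap\dots\cap E_m}\boldsymbol v^0\qquad\text{and}\qquad\kappa_{\sigma_k}x_i^{k+1}\rightharpoonup\bar u\quad\text{for all }i.$$
If the first convergence is strong, so is the second.

*Proof.* By Fact 2.5, $\bigcap_r\ker R_r=\boldsymbol aU\oplus\bigcap_rE_r$, so Fact 2.1(2) gives the first limit. The other claims follow from the identity $\kappa_{\sigma_k}\boldsymbol x^{k+1}-\boldsymbol 1\bar u=\kappa_{\sigma_k}X_{\sigma_k}(\boldsymbol v^k-\bar{\boldsymbol v})$. ∎

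### 3.2 Balanced and random schedules

Some schedules are safe for any choice of methods. The first case below includes periodic schedules, and those that run through all the methods in a new order in each epoch. The second has a known counterpart for projections [18].

**Proposition 3.3.** Let $\lambda_1,\dots,\lambda_m>0$ sum to $1$.

1. If $N_r(k)-\lambda_rk$ is bounded for each $r$, then $(\boldsymbol v^k)$ converges strongly.
2. If the $\sigma_k$ are independent with $\mathbb P(\sigma_k=r)=\lambda_r$, then $(\boldsymbol v^k)$ converges strongly almost surely.

*Proof.* Put $\bar R:=\sum_r\lambda_rR_r$ and $T:=\operatorname{Id}-\theta\bar R$. By (1),
$$\theta(2-\theta)\sum_k\|R_{\sigma_k}\boldsymbol v^k\|^2\le\|\boldsymbol v^0\|^2. \tag{7}$$

(1): There is $L$ such that every method occurs in any $L$ consecutive iterations. Comparing $\boldsymbol v^k$ with the next iterate at which method $r$ is used gives $\|R_r\boldsymbol v^k\|\le2\sum_{l=k}^{k+L-1}\|R_{\sigma_l}\boldsymbol v^l\|$. Hence $s_k:=\max_r\|R_r\boldsymbol v^k\|$ is square summable.

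Let $\rho_{r,k}:=N_r(k)-\lambda_rk$ and $\boldsymbol y^k:=\boldsymbol v^k+\theta\sum_r\rho_{r,k}R_r\boldsymbol v^k$. Then
$$\boldsymbol y^{k+1}-\boldsymbol y^k=-\theta\bar R\boldsymbol v^k+\theta\sum_r\rho_{r,k+1}R_r(\boldsymbol v^{k+1}-\boldsymbol v^k)=-\theta\sum_r\lambda_rR_r(\boldsymbol y^k-\boldsymbol f_r^k),$$
where $\boldsymbol f_r^k:=\boldsymbol y^k-\boldsymbol v^k+\lambda_r^{-1}\rho_{r,k+1}(\boldsymbol v^{k+1}-\boldsymbol v^k)=O(s_k)$. By (2) and convexity of the squared norm, there is a constant $C$ with
$$\|\boldsymbol y^k-T^{k-l}\boldsymbol y^l\|^2\le C\sum_{t\ge l}s_t^2\qquad\text{for }k\ge l.$$
For fixed $l$, the sequence $(T^{k-l}\boldsymbol y^l)_k$ converges strongly by Fact 2.1(1). So $(\boldsymbol y^k)$ is a Cauchy sequence, and the claim follows because $\boldsymbol y^k-\boldsymbol v^k\to0$.

(2): Subtracting a common fixed point, we may assume that all iterates are orthogonal to $\ker\bar R$. The vectors $\boldsymbol v^{k+1}-T\boldsymbol v^k$ have conditional mean zero given the past, and second moment at most $\theta^2\mathbb E\|R_{\sigma_k}\boldsymbol v^k\|^2$. Therefore
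$$\mathbb E\|\boldsymbol v^k-T^{k-l}\boldsymbol v^l\|^2\le\theta^2\sum_{t\ge l}\mathbb E\|R_{\sigma_t}\boldsymbol v^t\|^2.$$
Let $k\to\infty$, using Fact 2.1(1) and dominated convergence, and then let $l\to\infty$, using (7). We obtain $\mathbb E\|\boldsymbol v^k\|^2\to0$. Since $\|\boldsymbol v^k\|$ is nonincreasing, it tends to $0$ almost surely. ∎

### 3.3 Methods with a common factor

We now remove all restrictions on the schedule. When the methods share $Z$, each $R_r$ is a multiple of one normal operator, up to a term that is quadratic in the residuals. If $G_1=G_1'$, this operator is $R_1$ itself (see [3] for the special structure of that case).

**Lemma 3.4.** Suppose that $Z_r=\pm Z_1$ for all $r$. Then there are a bounded linear operator $R_0$, real numbers $c_r\ne0$ and matrices $K_r$ such that
$$R_0+R_0^*=2R_0^*R_0=2R_0R_0^*, \tag{8}$$
$$R_0-c_rR_r=R_0K_rR_r=R_rK_rR_0,\qquad r=1,\dots,m. \tag{9}$$

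*Proof.* Write $Z:=Z_1$ and $W:=Z^*|_{\mathcal U}$. By Lemma 2.4, $R_r=W\widehat Q_r^{-1}W^*$, as the sign of $Z_r$ cancels. Set
$$Q(t):=Q_1-t\,(\operatorname{Lap}(G_1)-ZZ^*)\quad(0\le t\le1),\qquad Q_0:=Q(1).$$

We first show that $\widehat Q_0$ is invertible. For a unit vector $\boldsymbol x\in\mathcal U$, (4) gives $\|Z^*\boldsymbol x\|^2\le\langle Q(t)\boldsymbol x,\boldsymbol x\rangle\le\|\widehat Q(t)\boldsymbol x\|$. The matrix $Q_1-Q(t)$ vanishes on $\ker Z^*$, so
$$\|\widehat Q_1^{-1}\|^{-1}\le\|\widehat Q_1\boldsymbol x\|\le\|\widehat Q(t)\boldsymbol x\|+C\|\widehat Q(t)\boldsymbol x\|^{1/2}$$
with $C$ independent of $t$ and $\boldsymbol x$. Thus the operators $\widehat Q(t)$ are uniformly bounded below. As $\widehat Q(0)$ is invertible, so is $\widehat Q_0$, by the method of continuity [13, Theorem 5.2].

Define $R_0:=W\widehat Q_0^{-1}W^*$. We have $\widehat Q_0+\widehat Q_0^*=2W^*W$. Multiply this identity by $\widehat Q_0^{-1}$ on one side and by its adjoint on the other, in either order, and then by $W$ on the left and $W^*$ on the right. This gives (8).

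By Assumption 3.1, $\boldsymbol\delta_r=\pm\kappa_rZ\boldsymbol a$, so $\boldsymbol\delta_r=c_r\boldsymbol\delta_1$ with $c_r\neq0$. By (4), both $Q_r-c_rQ_0$ and its transpose annihilate $\boldsymbol 1$. Hence $Q_r-c_rQ_0=ZK_rZ^*$ for some matrix $K_r$, and so
$$\widehat Q_r-c_r\widehat Q_0=W^*K_rW.$$
Multiplying as before, now with $\widehat Q_0^{-1}$ and $\widehat Q_r^{-1}$, gives (9). ∎

**Theorem 3.5 (Strong convergence for every schedule).** Suppose that $Z_r=\pm Z_1$ for all $r$. Then, for all closed linear subspaces $U_i$, all starting points and all schedules,
$$\boldsymbol v^k\to\boldsymbol a\bar u+P_{E_1}\boldsymbol v^0\qquad\text{and}\qquad\kappa_{\sigma_k}x_i^{k+1}\to\bar u:=P_U(\boldsymbol a^*\boldsymbol v^0)$$
strongly. The same holds if $\theta$ is replaced in (6) by parameters $\theta_k\ge0$ with $\sup_k\theta_k<2$ and $\sum_k\theta_k=\infty$.

*Proof.* We treat variable parameters. By (9), the seminorms $\|R_r\cdot\|$, $r=0,\dots,m$, are equivalent. Their common kernel is $F:=\boldsymbol aU\oplus E_1$. After subtracting $P_F\boldsymbol v^0$, all iterates are orthogonal to $F$, and we must show that $\ell:=\lim_k\|\boldsymbol v^k\|^2$ is zero. By (1), $\sum_k\theta_k\|R_0\boldsymbol v^k\|^2<\infty$, so $\liminf_k\|R_0\boldsymbol v^k\|=0$.

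For $\tau>0$, let $\Phi_\tau$ be the spectral projector of $R_0^*R_0$ for the interval $[0,\tau]$. By (8), it commutes with $R_0$, and
$$\langle R_0\boldsymbol v,\Phi_\tau\boldsymbol v\rangle=\|R_0\Phi_\tau\boldsymbol v\|^2=\|R_0^*\Phi_\tau\boldsymbol v\|^2\le\|R_0\boldsymbol v\|^2.$$
From (9) we deduce
$$|c_r|\,|\langle R_r\boldsymbol v,\Phi_\tau\boldsymbol v\rangle|\le\|R_0\boldsymbol v\|^2+\|K_r\|\,\|R_r\boldsymbol v\|\,\|R_0\boldsymbol v\|.$$
The right side is at most a constant multiple of $\|R_r\boldsymbol v\|^2$. Expanding $\|\Phi_\tau\boldsymbol v^{k+1}\|^2$ and using (1), we find a constant $C$, *independent of $\tau$*, such that
$$\|\Phi_\tau\boldsymbol v^{k+1}\|^2-\|\Phi_\tau\boldsymbol v^k\|^2\le C\big(\|\boldsymbol v^k\|^2-\|\boldsymbol v^{k+1}\|^2\big).$$

Since $\|\boldsymbol v-\Phi_\tau\boldsymbol v\|^2\le\tau^{-1}\|R_0\boldsymbol v\|^2$, it follows for $k\ge l$ that
$$\ell\le\|\boldsymbol v^k\|^2\le\|\Phi_\tau\boldsymbol v^l\|^2+C\big(\|\boldsymbol v^l\|^2-\ell\big)+\tau^{-1}\|R_0\boldsymbol v^k\|^2.$$
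The last term disappears on taking the lower limit in $k$. The first then disappears as $\tau\downarrow0$, because $\Phi_\tau\boldsymbol v^l\to P_F\boldsymbol v^l=0$. Letting $l\to\infty$ gives $\ell=0$. The claim about the shadows follows as in Proposition 3.2. ∎

## 4 The case of different factors

In this section $\mathcal H$ is infinite-dimensional. Until Theorem 4.4, we consider two methods satisfying Assumption 3.1 with $Z_1\neq\pm Z_2$.

The idea is the following. On subspaces meeting at a small angle $\omega$, a graph method rotates certain planes by an angle of order $\omega$ per iteration, while the norm decreases only by $O(\omega^2)$. If the proportion of the two methods oscillates slightly, at the difference of two rotation frequencies, the iterate passes from the faster plane to the slower one with little loss. Resonant transfer of this kind is the Rabi oscillation used in quantum control [11]. Moving a vector along an orthonormal sequence with summable losses is the strategy of [14, 19].

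### 4.1 Construction of the subspaces

Let $M_r:=\theta\kappa_r^{-1}Z_r^*$. Each $M_r$ is a bijection from $\boldsymbol 1^\perp$ onto $\mathbb R^{n-1}$. Taking determinants, we see that the same holds for
$$M:=\lambda M_1+(1-\lambda)M_2$$
for all but finitely many $\lambda$. Fix such a $\lambda\in{]\frac13,\frac23[}$ and put $Y:=(M_1-M_2)M^\dagger$.

The matrix $Y$ is not a multiple of the identity, since otherwise $M_1$ and $M_2$ would be proportional. Hence there are orthonormal $\boldsymbol b,\boldsymbol b'\in\mathbb R^{n-1}$ with $\langle Y\boldsymbol b',\boldsymbol b\rangle\ne0$. Exchanging them and changing a sign if necessary, we may assume that $\langle Y\boldsymbol b',\boldsymbol b\rangle\ge|\langle Y\boldsymbol b,\boldsymbol b'\rangle|$. Then
$$\gamma:=\tfrac14\langle Y\boldsymbol b',\boldsymbol b\rangle+\tfrac1{16}\langle Y\boldsymbol b,\boldsymbol b'\rangle>0.$$

Take an orthonormal family $\{p_j,e_j:j\ge1\}$ in $\mathcal H$. Let $\mathcal H_0$ and $\mathcal H_1$ be the closed spans of the $p_j$ and of the $e_j$, respectively, and set
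$$\omega_j:=\pi4^{-j},\qquad\boldsymbol q_j:=\tfrac1{\sqrt2}(\boldsymbol be_j+\boldsymbol b'e_{j+1})\in\mathcal H_1^{n-1}.$$
The vectors $\boldsymbol q_j$ are orthonormal. Define a bounded operator $B=(B_1,\dots,B_n):\mathcal H_0\to\mathcal H_1^n$ and closed subspaces $U_i$ by
$$Bp_j:=\omega_jM^\dagger\boldsymbol q_j,\qquad U_i:=\{p+B_ip:p\in\mathcal H_0\}. \tag{10}$$
If $B_ip$ does not depend on $i$, then $MBp=0$, and so $p=0$. Thus $U=\{0\}$. Note also that
$$q-B_i^*q\in U_i^\perp\quad\text{for all }q\in\mathcal H_1. \tag{11}$$

On $\mathcal V:=\boldsymbol a\mathcal H_0\oplus\mathcal H_1^{n-1}\subseteq\mathcal H^{n-1}$ we define the skew-adjoint operators
$$A_r(\boldsymbol ap+\boldsymbol q):=\boldsymbol a\,(M_rB)^*\boldsymbol q-M_rBp,\qquad r=1,2.$$

We say that a vector is *localized at $j$* if its components involve only the $p_l$ and $e_l$ with $|l-j|\le5$. Each of $B_i$, $B_i^*$ and $A_r$ shifts indices by at most one. On vectors localized at $j$, these operators have norm $O(\omega_j)$, and products of two of them have norm $O(\omega_j^2)$. Implied constants never depend on $j$, on time, or on the starting index $J$ chosen later.

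**Lemma 4.1.** Let $r\in\{1,2\}$, and let $\boldsymbol z\in\mathcal V$ be localized at $j$ with $\boldsymbol z=O(1)$. Then there is $\boldsymbol f=O(\omega_j)$ such that
$$A_r\boldsymbol z=-\theta R_r(\boldsymbol z-\boldsymbol f)+O(\omega_j^2).$$
Moreover, $\kappa_rX_r(\boldsymbol ap_j)=\boldsymbol 1p_j+O(\omega_j)$.

*Proof.* We drop the subscript $r$ from $Z,Q,X,R,\boldsymbol\alpha,\boldsymbol\delta,\kappa$, and treat the two parts of $\boldsymbol z=\boldsymbol ap+\boldsymbol q$ separately.

For the first part, take $\boldsymbol x:=\boldsymbol 1p+Bp\in\mathcal U$. Since $Z\boldsymbol\alpha=Q\boldsymbol 1$, we have $Z\boldsymbol\alpha p-Q\boldsymbol x=-QBp$. This vector lies in $\mathcal H_1^n$ and, by (11), is within $O(\omega_j^2)$ of $\mathcal U^\perp$. By (5),
$$\kappa X(\boldsymbol ap)=\boldsymbol 1p+Bp+O(\omega_j^2).$$
This proves the last assertion. Applying $Z^*$ gives $-\theta R(\boldsymbol ap)=-M_rBp+O(\omega_j^2)$.

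For the second part, define $\boldsymbol g\in\mathcal H_0^n$ by $g_i:=B_i^*(Z\boldsymbol q)_i$. Then $\boldsymbol g=O(\omega_j)$ and $\boldsymbol 1^*\boldsymbol g=B^*Z\boldsymbol q$, while $Z\boldsymbol q-\boldsymbol g\in\mathcal U^\perp$ by (11). Choose $\boldsymbol\xi\in\mathbb R^n$ with $Z^*\boldsymbol\xi=\boldsymbol\alpha$, so that $\boldsymbol\delta^*\boldsymbol\xi=\kappa^2$. Put
$$\boldsymbol y:=-\kappa^{-2}\boldsymbol\xi\,B^*Z\boldsymbol q\in\mathcal H_0^n.$$
By (4), $\boldsymbol 1^*(\boldsymbol g-Q\boldsymbol y)=\boldsymbol 1^*\boldsymbol g+\boldsymbol\delta^*\boldsymbol y=0$. Hence $\boldsymbol g-Q\boldsymbol y=Z\boldsymbol f$ for some $\boldsymbol f=O(\omega_j)$.

The point $\boldsymbol x:=(y_i+B_iy_i)_i\in\mathcal U$ satisfies $\boldsymbol x-\boldsymbol y=O(\omega_j^2)$ and
$$Z(\boldsymbol q-\boldsymbol f)-Q\boldsymbol x=(Z\boldsymbol q-\boldsymbol g)+Q(\boldsymbol y-\boldsymbol x).$$
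So (5) gives $X(\boldsymbol q-\boldsymbol f)=\boldsymbol y+O(\omega_j^2)$. It remains to observe that $-\theta Z^*\boldsymbol y=\boldsymbol a(M_rB)^*\boldsymbol q$. ∎

### 4.2 Transfer between consecutive frequencies

Let $A:=\lambda A_1+(1-\lambda)A_2$ and $D:=A_1-A_2$. By (10),
$$A(\boldsymbol ap_j)=-\omega_j\boldsymbol q_j,\qquad A\boldsymbol q=\sum_l\omega_l\langle\boldsymbol q,\boldsymbol q_l\rangle\,\boldsymbol ap_l,$$
$$D(\boldsymbol ap_j)=-\omega_jY\boldsymbol q_j,\qquad D\boldsymbol q=\sum_l\omega_l\langle\boldsymbol q,Y\boldsymbol q_l\rangle\,\boldsymbol ap_l.$$

We pass to the complexification of $\mathcal V$, with inner product linear in the first argument, and put $\varphi_j:=(\boldsymbol ap_j+\mathrm i\boldsymbol q_j)/\sqrt2$. The vectors $\varphi_j$ and $\overline{\varphi_j}$ are orthonormal eigenvectors of $A$ with eigenvalues $\mathrm i\omega_j$ and $-\mathrm i\omega_j$, and $A$ vanishes on their orthogonal complement. The formulas for $D$ give
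$$\langle D\varphi_j,\varphi_l\rangle=\tfrac{\mathrm i}2\big(\omega_j\langle Y\boldsymbol q_j,\boldsymbol q_l\rangle+\omega_l\langle Y\boldsymbol q_l,\boldsymbol q_j\rangle\big),$$
and in particular
$$\langle D\varphi_j,\varphi_{j+1}\rangle=\langle D\varphi_{j+1},\varphi_j\rangle=\mathrm i\gamma\omega_j. \tag{12}$$

Fix $s>1$ and define
$$L_j:=4^{j+2}\lceil4^jj^{-s}\rceil,\qquad\mu_j:=\frac{\pi}{2L_j},\qquad\eta_j:=\frac{\mu_j}{\gamma\omega_j},\qquad h_j(t):=\frac{8\eta_j}{3\omega_j}\sin\frac{3\omega_jt}4.$$
The integer $L_j$ will be the duration of the $j$th transfer, and $h_j$ the modulation of the schedule. We have $h_j(0)=h_j(L_j)=0$ and $e^{\mathrm i\omega_{j+1}L_j}=1$, as well as
$$L_j\omega_j^2=O(j^{-s}),\qquad\eta_j=O(j^s\omega_j),\qquad\eta_j^2=O(\omega_j),\qquad h_j=O(j^s). \tag{13}$$

**Lemma 4.2.** For every $j$ there is a smooth curve $\zeta_j$ on $[0,L_j]$ such that
$$\dot\zeta_j=(A+\dot h_jD)\zeta_j+O(\omega_j^2),\qquad\zeta_j(0)=\varphi_j+O(\eta_j),\qquad\zeta_j(L_j)=\mathrm i\varphi_{j+1}+O(\eta_j).$$
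Both $\zeta_j$ and $D\zeta_j$ are localized at $j$, and $\zeta_j=O(1)$, $\dot\zeta_j=O(\omega_j)$, $\ddot\zeta_j=O(\omega_j^2)$.

*Proof.* Write $\omega,\mu,\eta$ for $\omega_j,\mu_j,\eta_j$, and let
$$\psi(t):=\cos(\mu t)\,e^{\mathrm i\omega t}\varphi_j+\mathrm i\sin(\mu t)\,e^{\mathrm i\omega t/4}\varphi_{j+1}.$$
Then $\psi(0)=\varphi_j$ and $\psi(L_j)=\mathrm i\varphi_{j+1}$. Using $\dot h_j(t)=\eta(e^{3\mathrm i\omega t/4}+e^{-3\mathrm i\omega t/4})$ and $\mu=\eta\gamma\omega$, we compute
$$(A+\dot h_jD)\psi-\dot\psi=\eta\sum_{l=1}^4\beta_l(t)\,e^{\mathrm i\nu_lt}\,y_l,$$
with the following data.

| $l$ | $\beta_l(t)$ | $\nu_l$ | $y_l$ |
|---|---|---|---|
| 1 | $\cos\mu t$ | $\omega/4$ | $D\varphi_j-\mathrm i\gamma\omega\varphi_{j+1}$ |
| 2 | $\cos\mu t$ | $7\omega/4$ | $D\varphi_j$ |
| 3 | $\mathrm i\sin\mu t$ | $\omega$ | $D\varphi_{j+1}-\mathrm i\gamma\omega\varphi_j$ |
| 4 | $\mathrm i\sin\mu t$ | $-\omega/2$ | $D\varphi_{j+1}$ |

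Each $y_l$ is $O(\omega)$ and is orthogonal to $\ker(\mathrm i\nu_l-A)$. For $l=1,3$ the orthogonality is (12), and for $l=2,4$ the kernel is trivial. Every spectral value of $A$ other than $\mathrm i\nu_l$ lies at distance at least $3\omega/16$ from $\mathrm i\nu_l$. Hence the solution of minimal norm of $(\mathrm i\nu_l-A)w_l=y_l$ exists and satisfies $w_l=O(1)$.

The vector $w_l$ is a linear combination of $y_l$ and of those $\varphi_i,\overline{\varphi_i}$ that are not orthogonal to $y_l$. As $y_l$ involves only indices in $[j-1,j+3]$, $w_l$ involves only indices in $[j-2,j+4]$.

Set $\zeta_j:=\psi+\eta\sum_l\beta_le^{\mathrm i\nu_lt}w_l$. The four terms above cancel, leaving
$$\dot\zeta_j-(A+\dot h_jD)\zeta_j=\eta\sum_l\dot\beta_le^{\mathrm i\nu_lt}w_l-\dot h_jD(\zeta_j-\psi)=O(\eta^2\omega).$$
This is $O(\omega^2)$ by (13). The bounds on the derivatives hold because $\zeta_j$ is a sum of boundedly many exponentials with bounded coefficients and frequencies $O(\omega)$. ∎

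### 4.3 Algorithmic consequences

**Theorem 4.3 (Failure of strong convergence).** Consider two graph methods satisfying Assumption 3.1 with $Z_1\ne\pm Z_2$, and the subspaces (10). For every $s>1$ and $\varepsilon\in{]0,1[}$, there are a schedule and a unit vector $p\in\mathcal H$ such that the following hold for $\boldsymbol v^0=\boldsymbol ap$.

1. Neither method is used three times in a row, and $N_1(k)=\lambda k+O((\log k)^s)$ as $k\to\infty$.
2. For every $i$, we have $x_i^k\rightharpoonup0$ but $\limsup_k\|\kappa_{\sigma_k}x_i^{k+1}\|\ge1-\varepsilon$.
3. The sequence $(\boldsymbol v^k)$ converges weakly but not strongly.

*Proof.* Let $J$ be a large integer. Put $k_J:=0$ and $k_{j+1}:=k_j+L_j$ for $j\ge J$. Define $h(k):=h_j(k-k_j)$ for $k_j\le k\le k_{j+1}$. This is consistent at the endpoints, where $h$ vanishes.

*The schedule.* For $k_j\le k<k_{j+1}$ we have $|h(k+1)-h(k)|\le2\eta_j$. So, for large $J$, all increments of $\lambda k+h(k)$ lie in ${]\frac13,\frac23[}$. There is therefore a unique schedule with
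$$N_1(k)=\lfloor\lambda k+h(k)\rfloor,$$
and it satisfies $N_1(k+3)-N_1(k)\in\{1,2\}$. Since $k_j\ge4^j$ for $j>J$, assertion (1) follows from (13).

Write $\rho_k:=N_1(k)-\lambda k-h(k)\in{]{-1},0]}$. Since $A_1=A+(1-\lambda)D$ and $A_2=A-\lambda D$,
$$A_{\sigma_k}=A+\big(h(k+1)-h(k)+\rho_{k+1}-\rho_k\big)D. \tag{14}$$

*An approximate orbit.* For $k=k_j+t$ with $0\le t<L_j$, define
$$\boldsymbol z^k:=\sqrt2\operatorname{Re}\Big(\mathrm i^{\,j-J}(\operatorname{Id}+\rho_kD)\zeta_j(t)\Big)\in\mathcal V. \tag{15}$$
This vector is $O(1)$ and localized at $j$. By Taylor's formula, Lemma 4.2 and (14),
$$\begin{aligned}
(\operatorname{Id}+\rho_{k+1}D)\zeta_j(t+1)-(\operatorname{Id}+\rho_kD)\zeta_j(t)
&=\dot\zeta_j(t)+(\rho_{k+1}-\rho_k)D\zeta_j(t)+O(\omega_j^2)\\
&=A_{\sigma_k}\zeta_j(t)+O(\omega_j^2)\\
&=A_{\sigma_k}(\operatorname{Id}+\rho_kD)\zeta_j(t)+O(\omega_j^2).
\end{aligned}$$
Hence $\boldsymbol z^{k+1}=\boldsymbol z^k+A_{\sigma_k}\boldsymbol z^k+O(\omega_j^2)$ for $t<L_j-1$. For $t=L_j-1$ there is an additional error $O(j^s\omega_j)$. Indeed, both $\boldsymbol z^{k_{j+1}}$ and the right side of (15) at $t=L_j$ lie within that distance of $\sqrt2\operatorname{Re}(\mathrm i^{\,j+1-J}\varphi_{j+1})$.

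*Comparison with the algorithm.* By Lemma 4.1, we can write
$$\boldsymbol z^{k+1}=\boldsymbol z^k-\theta R_{\sigma_k}(\boldsymbol z^k-\boldsymbol f^k)+\boldsymbol g^k,$$
where, by (13),
$$\sum_k\|\boldsymbol f^k\|^2+\sum_k\|\boldsymbol g^k\|=O\Big(\sum_{j\ge J}\big(L_j\omega_j^2+j^s\omega_j\big)\Big)=O\Big(\sum_{j\ge J}j^{-s}\Big).$$
Take $p:=p_J$, so that $\boldsymbol z^0-\boldsymbol v^0=O(J^s\omega_J)$. Lemma 2.2 shows that $\sup_k\|\boldsymbol v^k-\boldsymbol z^k\|$ tends to $0$ as $J\to\infty$.

When $j-J$ is a multiple of $4$, we have $\boldsymbol z^{k_j}=\boldsymbol ap_j+O(j^s\omega_j)$. By the last assertion of Lemma 4.1, we can thus fix $J$ so large that
$$\|\kappa_{\sigma_{k_j}}x_i^{k_j+1}-p_j\|\le\varepsilon$$
for all such $j$ and all $i$. Since $U=\{0\}$, Proposition 3.2 now gives (2) and (3). ∎

For a fixed schedule, the maps $\boldsymbol v^0\mapsto\boldsymbol v^k$ are linear contractions. The starting points with a strongly convergent orbit therefore form a closed subspace, and assertion (3) holds on an open dense set of starting points.

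Taking $\theta=1$, we obtain two linear firmly nonexpansive operators, $\operatorname{Id}-R_1$ and $\operatorname{Id}-R_2$, with a product that does not converge strongly although each factor occurs in any three consecutive positions. By [21], this is impossible for projections.

We can now answer the question posed in the introduction.

**Theorem 4.4 (Interchangeable graph methods).** Let $\mathcal H$ be infinite-dimensional, let $\theta\in{]0,2[}$, and consider $m\ge2$ graph methods satisfying Assumption 3.1. The following are equivalent.

1. $Z_r=\pm Z_1$ for all $r$.
2. For all closed linear subspaces $U_1,\dots,U_n$, the methods have the same fixed points.
3. For all closed linear subspaces and starting points, $(\boldsymbol v^k)$ converges strongly under every schedule.
4. For all closed linear subspaces and starting points, $(\boldsymbol v^k)$ converges strongly under every schedule that uses no method three times in a row.

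*Proof.* Theorem 3.5 gives (1)⇒(3), the implication (3)⇒(4) is trivial, and Theorem 4.3 gives (4)⇒(1). Fact 2.5 gives (1)⇒(2).

Assume (2). Then $E_r=E_1$ for all subspaces, since $E_r$ is the orthogonal complement of $\boldsymbol aU$ in $\ker R_r$. Choose $w_1,\dots,w_n\in\mathcal H$ whose only linear relation, up to scaling, is $\sum_iw_i=0$, and let $U_i:=\{w_i\}^\perp$. Then $\mathcal U^\perp\cap\Delta^\perp=\mathbb R\boldsymbol w$, so $(Z_r^\dagger-cZ_1^\dagger)\boldsymbol w=0$ for some $c\neq0$. Each row of $Z_r^\dagger-cZ_1^\dagger$ is thus a multiple of $\boldsymbol 1^*$. It is also orthogonal to $\boldsymbol 1$, so it vanishes. Hence $Z_r$ and $Z_1$ are proportional, which gives (1). ∎

### 4.4 Specific algorithms

We use the graph descriptions and the values of $\boldsymbol\alpha$ from [2, Table 2]. When $G'$ is a tree, $Z$ is its incidence matrix.

**Malitsky–Tam and sequential.** Both methods take the path $1\to\dots\to n$ as $G'$, and their vectors $\boldsymbol\alpha$ are $(2,\dots,2)$ and $(1,\dots,1)$. They can therefore be mixed in any manner. One may add any other $G$ that contains this path and has equal in- and out-degree at the nodes $2,\dots,n-1$, because its degree balance is again a multiple of $(1,0,\dots,0,-1)$.

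**Parallel up and parallel down.** These methods have exactly the same limit formula as the sequential one. For $n\ge3$, however, the three subgraphs differ, so Theorem 4.3 applies to each pair.

**Backward sweeps.** Reversing all edges of $G$ while keeping $Z$ replaces $\boldsymbol\alpha$ by $-\boldsymbol\alpha$. Thus forward and backward sweeps of any graph method can be mixed freely.

**Reordering the subspaces.** Running a method on a permuted list of subspaces replaces $Z$ and $\boldsymbol\delta$ by $\Pi Z$ and $\Pi\boldsymbol\delta$, for a permutation matrix $\Pi\ne I$. The vector $\boldsymbol\alpha$ is unchanged. The equality $\Pi Z=\pm Z$ forces $\Pi=-I$ on $\boldsymbol 1^\perp$. Then $0\le\operatorname{tr}\Pi=2-n$, so $n=2$, and in that case the equality does hold. Douglas–Rachford is therefore the only graph method whose subspaces can be reordered arbitrarily between iterations.

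| Methods being mixed | Strong convergence for all subspaces and schedules |
|---|---|
| Douglas–Rachford in its two orders | Yes |
| Malitsky–Tam and sequential | Yes |
| Forward and backward sweeps with the same $Z$ | Yes |
| Parallel up and parallel down, $n\ge3$ | No |
| A parallel method with sequential or Malitsky–Tam, $n\ge3$ | No |
| Any method in two orders of the subspaces, $n\ge3$ | No |

## 5 Conclusions

We have studied whether graph splitting methods that share the limit formula of [2] can replace one another during the iteration. On closed linear subspaces, the outcome is as follows.

- The weak limit of the rescaled shadows is always preserved.
- Strong convergence is preserved for all subspaces and schedules exactly when the factors $Z$ agree up to sign.
- For other choices, it is preserved by schedules with bounded $N_r(k)-\lambda_rk$, and almost surely by independent identically distributed ones. It can be lost with bounded gaps and deviations of order $(\log k)^s$, for any $s>1$.

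We have not determined the exact growth of these deviations at which strong convergence begins to fail.

## References

[1] I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* 26 (1965), 239–244.

[2] F. J. Aragón-Artacho, H. H. Bauschke, R. Campoy and C. López-Pastor. Graph splitting methods: Fixed points and strong convergence for linear subspaces. arXiv:2505.16564.

[3] F. J. Aragón-Artacho and C. López-Pastor. On the optimal relaxation parameter of graph-based splitting methods for subspaces. arXiv:2604.04206.

[4] F. Atenas, H. H. Bauschke, M. N. Dao and M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. Preprint, 2025.

[5] J. B. Baillon, R. E. Bruck and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.* 4 (1978), 1–9.

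[6] S. Bartz, H. H. Bauschke and Y. Gao. Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817.

[7] K. Bredies, E. Chenchene and E. Naldi. Graph and distributed extensions of the Douglas–Rachford method. *SIAM J. Optim.* 34 (2024), 1569–1594.

[8] M. N. Bùi and P. L. Combettes. The Douglas–Rachford algorithm converges only weakly. *SIAM J. Control Optim.* 58 (2020), 1118–1120.

[9] M. N. Bùi, H. Luo and X. Wang. The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147.

[10] R. Campoy, C. López-Pastor and D. Torregrosa-Belén. Graph splitting algorithms for inconsistent feasibility problems. arXiv:2611.02825.

[11] T. Chambrion. Periodic excitations of bilinear quantum systems. *Automatica* 48 (2012), 2040–2046.

[12] J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.* 48 (2009), 787–811.

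[13] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[14] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.* 57 (2004), 35–61.

[15] E. Kopecká and V. Müller. A product of three projections. *Studia Math.* 223 (2014), 175–186.

[16] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16 (1979), 964–979.

[17] Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.* 201 (2023), 231–262.

[18] Í. D. L. Melo, J. X. da Cruz Neto and J. M. M. de Brito. Strong convergence of alternating projections. *J. Optim. Theory Appl.* 194 (2022), 306–324.

[19] A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354.

[20] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* 182 (2020), 233–273.

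[21] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* 59 (1995), 109–120.
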